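# On the Admissibility of Analytic Regularisation in Functional Linear Models with Unknown Covariance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Which regularised estimators of a functional slope can be uniformly improved in mean squared error at a fixed sample size? We study this question for Gaussian errors and a centred Gaussian covariate of unknown covariance. We prove that every bounded, real-analytic spectral filter that strictly shrinks each principal component and discards none is admissible, at every sample size, when the square roots of the covariance eigenvalues are summable. The class contains Tikhonov regularisation, iterated Tikhonov regularisation and gradient flow, with fixed tuning parameters. For general trace-class covariances, admissibility holds among estimators that are stable under discretisation. In finite dimensions the result extends to nonlinear posterior means whose prior depends analytically on the design, under growth conditions. The proof propagates equality between an estimator and any competitor by a unique continuation argument, and already in dimension one analyticity cannot be replaced by smoothness. In the other direction, with $n$ observations and $1\le r\le n-2$, the hybrid estimator that leaves $r$ components unshrunk is dominated by a linear estimator that uses neither the covariance nor the error variance.

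**Keywords:** admissibility; ancillarity paradox; early stopping; functional data analysis; stepwise Bayes; Tikhonov regularisation.

## 1. Introduction

### 1.1. Regularisation and uniform improvement

Let $\mathcal H$ be a real separable Hilbert space. We observe $n$ independent pairs from the model
$$y_i=\langle X_i,\beta\rangle+\sigma\epsilon_i, \tag{1.1}$$
and wish to estimate the slope $\beta\in\mathcal H$. The operator $S=\sum_iX_i\otimes X_i$ has rank at most $n$, so its inverse must be regularised. Most standard methods replace it by $g(S)$ for some *filter* $g$. Tikhonov regularisation, spectral truncation, iterated Tikhonov regularisation and early-stopped gradient flow all have this form [12].

These methods are usually compared through rates of convergence [15], or instance by instance up to constant factors [11, 21]. In the latter sense, Kim et al. [18] show that optimally tuned truncation dominates every monotone filter for prediction. Such comparisons do not decide whether a method is *admissible* in Wald's sense. That is, they do not say whether some other estimator is never worse, and sometimes better, at the given $n$.

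Chakraborty and Panaretos [9] raised this issue for functional regression. Their *hybrid* estimator leaves the first $r$ sample principal components unregularised and applies a ridge penalty to the others. For Gaussian covariates and a range of ridge parameters, they show that it improves on the Tikhonov estimator once $n$ is large enough, and they call the latter effectively inadmissible. Their threshold for $n$ depends on the unknown parameters. Exact admissibility was therefore left open, for both estimators and for filters in general.

### 1.2. Conditional vs unconditional admissibility and our contributions

For a fixed design, the admissible linear estimators are described by the theorems of Cohen [10] and Mandelbaum [19]. Random designs behave differently. Brown's ancillarity paradox [8] shows that an estimator can be admissible given every design and still be inadmissible on averaging over Gaussian covariates, even when their covariance is unknown.

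Spectral filters appear to be exposed to this paradox. Given the design, a strictly shrinking filter is a posterior mean. Except in the Tikhonov case, however, its prior changes with the design. Our main result is that, for analytic filters and unknown covariance, this does not lead to inadmissibility. With Gaussian errors and centred Gaussian covariates, we prove the following.

1. Every bounded analytic filter with $0<g(s)<1/s$ is admissible among all estimators, for every $n$, over covariances with $\sum_j\lambda_j^{1/2}<\infty$ (Theorem 1). Over all trace-class covariances, it is admissible among estimators that are stable under discretisation (Corollary 1).
2. In finite dimensions the same holds for posterior means under proper priors that depend analytically on $S$ and satisfy growth conditions (Theorem 3).
3. In dimension at most $n$, gradient flow and iterated Tikhonov regularisation are admissible without being generalised Bayes (Proposition 1). In dimension one, some infinitely differentiable, strictly shrinking filters are inadmissible (Proposition 2).
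4. For $1\le r\le n-2$ and $r<\dim\mathcal H$, the hybrid estimator is dominated by a linear estimator. Under a non-degeneracy condition, estimators confined to the first $r$ sample eigenfunctions are also dominated, whether or not they are linear (Theorem 2).

For the Tikhonov filter the prior does not depend on the design, and Blyth's method [3] applies directly. The substance of Theorem 1 lies in the other filters.

The proof builds on two existing ideas. The first is to send a natural parameter to infinity, as in Stein's treatment of Hotelling's test [20] and in stepwise Bayes arguments [7, 17]. The second is the use of exponentially accurate Gaussian transforms in uniqueness theorems of Holmgren type [16]. The new step is to construct a *positive* mixture of Gaussian designs that reproduces a design-dependent prior with exponentially small error, uniformly in the dimension.

Section 2 fixes notation and Section 3 explains the idea. Sections 4 and 5 state the results for fully and discretely observed functions. Proofs are in Section 6 and the Appendix.

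## 2. Preliminaries

Write $X:\mathcal H\to\mathbb R^n$ for the map $b\mapsto(\langle X_i,b\rangle)_{i\le n}$, so that $S=X^*X$. Put $G=XX^*$ and $\theta=X\beta$. The eigenvalues of $G$ are $s_1\ge\dots\ge s_n$, with orthonormal eigenvectors $u_j$. Euclidean and Hilbert–Schmidt norms are denoted by $|\cdot|$, and the operator norm by $\|\cdot\|_\infty$. For operators, $\langle\cdot,\cdot\rangle$ is the trace pairing. The real symmetric $d\times d$ matrices form the Euclidean space $\mathbb S_d$.

We use the following assumptions.

* **(A1)** The $X_i$ are i.i.d. centred Gaussian, with trace-class covariance $\mathscr K=\sum_j\lambda_j\phi_j\otimes\phi_j$.
* **(A2)** The $\epsilon_i$ are i.i.d. standard Gaussian and independent of $X$.
* **(A3)** $\sum_j\lambda_j^{1/2}<\infty$.

Condition (A3) holds when $\lambda_j=O(j^{-\alpha})$ with $\alpha>2$. In particular, it holds for Gaussian curves in $L_2[0,1]$ with a square-integrable derivative.

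An estimator is a Borel map $\delta:\mathcal H^n\times\mathbb R^n\to\mathcal H$. Its risk is $\mathrm{MSE}(\delta;\beta,\mathscr K)=\mathbb E\|\delta-\beta\|^2$. It is *admissible* in a model if no estimator has risk at most as large throughout the model and strictly smaller somewhere. Two covariances are *comparable* if $c\mathscr K_0\preceq\mathscr K\preceq c^{-1}\mathscr K_0$ for some $c>0$.

## 3. Motivation: A Prior That Moves With the Design

This section is informal. Let $\mathcal H=\mathbb R$, and consider ridge regression with parameter $\rho_1$ when $S<1$ and $\rho_2$ when $S\ge1$. Suppose that a competitor is never worse, and average the comparison over $\beta\sim N(0,\sigma^2/\rho_1)$.

On $\{S<1\}$ our estimator is Bayes, so any deviation from it incurs a loss. This loss must be recovered on $\{S\ge1\}$. But the density of $S$ contains the factor $e^{-AS}$, where $A=1/(2\mathscr K)$ can be arbitrarily large. Recovery is therefore impossible, and the two estimators agree on $\{S<1\}$. The prior $N(0,\sigma^2/\rho_2)$ then gives agreement everywhere.

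If the prior varies continuously with $S$, no interval is served by a single prior. We instead look at the edge of the set on which the competitor deviates. Near that edge we let $\mathscr K$ be random and dependent on $\beta$, so that the law of $\beta$ given $S$ imitates the required prior. The argument survives if the error of imitation is exponentially small in $A$. Analyticity provides this accuracy.

## 4. Analytic Filters

### 4.1. Definition

**Definition 1.** An *analytic filter* is a bounded function $g$ that is real-analytic on $[0,\infty)$, including at $0$, and satisfies $g(s)>0$ and $sg(s)<1$ for all $s\ge0$. Its estimator and its penalty are
$$\delta_g=g(S)X^*y,\qquad f(s)=1/g(s)-s>0 .$$

The main examples are listed below, with $\rho,t>0$ and $k\ge2$. The representation of gradient flow by a quadratic penalty appears in [1].

| Method | $g(s)$ | $f(s)$ |
|---|---|---|
| Tikhonov | $1/(s+\rho)$ | $\rho$ |
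| Iterated Tikhonov | $\{1-(1+s/\rho)^{-k}\}/s$ | $s/\{(1+s/\rho)^k-1\}$ |
| Gradient flow | $(1-e^{-ts})/s$ | $s/(e^{ts}-1)$ |

### 4.2. Theoretical Properties

**Theorem 1.** *Assume (A1) and (A2). Fix $n\ge1$, $\sigma>0$, an analytic filter $g$, and a covariance $\mathscr K_0$ satisfying (A3). Suppose that an estimator $\delta'$ satisfies*
$$\mathrm{MSE}(\delta';\beta,\mathscr K)\le \mathrm{MSE}(\delta_g;\beta,\mathscr K) \tag{4.1}$$
*for all $\beta\in\mathcal H$ and all $\mathscr K$ comparable with $\mathscr K_0$. Then $\delta'=\delta_g$ almost surely under $(\beta,\mathscr K_0)$, for every $\beta$.*

*Consequently, $\delta_g$ is admissible in the model of all covariances satisfying (A3). For each $\alpha>2$, it is also admissible in the model of all covariances with $\lambda_j\asymp j^{-\alpha}$.*

Competitors may be nonlinear, discontinuous and dependent on $\sigma$. Admissibility with $\sigma$ unknown follows at once.

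Call $\delta'$ *stable under discretisation* if there are finite-rank operators $J_m$, converging strongly to the identity, such that $\delta'(J_mX_1,\dots,J_mX_n,y)\to\delta'(X,y)$ in probability at every parameter value. Every estimator that is continuous at almost every sample point has this property.

**Corollary 1.** *Assume (A1) and (A2), and let $g$ be an analytic filter. If $\delta'$ is stable under discretisation and satisfies (4.1) for all $\beta$ and all trace-class $\mathscr K$, then $\delta'=\delta_g$ almost surely at every parameter value.*

**Remark 1.** We have not proved admissibility among *all* Borel estimators when (A3) fails, as it does for Brownian motion. Theorem 1 also does not cover tuning parameters chosen from the data, or prediction loss. The constants in $\lambda_j\asymp j^{-\alpha}$ may depend on $\mathscr K$. This matters, because the proof uses small covariances.

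### 4.3. Hybrid and Truncated Estimators

We now consider estimators that leave a component unshrunk or discard one. Let $1\le r\le n-2$ and $r<\dim\mathcal H$. Write $P=\sum_{j>r}u_ju_j^\top$, and let $\hat\Pi$ be the projection onto the span of $X^*u_1,\dots,X^*u_r$. The hybrid estimator of [9] is
$$\delta_{HR}=\sum_{j:s_j>0}\frac{w_j}{s_j}\langle y,u_j\rangle X^*u_j,\qquad w_j=1\ \ (j\le r),\qquad w_j=\frac{s_j}{s_j+\rho}\ \ (j>r). \tag{4.2}$$

A *cut-off* is a smooth, orthogonally invariant function $\chi:\mathbb S_n\to[0,1]$ with compact support in $\{s_r>s_{r+1}>s_{r+2}\}$. We require it to be positive at some positive semidefinite matrix of rank at most $\dim\mathcal H$, and we write $\chi$ for $\chi(G)$.

**Theorem 2.** *Assume (A1), with errors that are independent of $X$ and have mean zero and identity covariance. Let $1\le r\le n-2$ and $r<\dim\mathcal H$, and let $\chi$ be a cut-off.*

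*(a) There are $a,b>0$, depending only on $n,r,\rho,\chi$, such that the linear estimator*
$$\delta_{HR}-a\chi^4\,\hat\Pi\delta_{HR}+b\chi^4X^*Py$$
*has MSE at most that of $\delta_{HR}$ for all $(\beta,\mathscr K,\sigma)$. The inequality is strict whenever $\mathscr K$ is injective.*

*(b) Let $\delta$ be any estimator with finite MSE. Suppose that, for some $c_0>0$ and whenever $\chi>0$, we have $\hat\Pi\delta=\delta$ and*
$$\mathbb E_\epsilon\|\delta(X,\vartheta+\sigma\epsilon)\|^2+|\vartheta|^2\ge c_0\sigma^2\quad\text{for all }\vartheta\in\mathbb R^n. \tag{4.3}$$
*Then there are $a,b>0$, depending only on $n,r,\chi,c_0$, such that $(1-a\chi^8)\delta+b\chi^4X^*Py$ has MSE at most that of $\delta$ for all $(\beta,\mathscr K)$. The inequality is strict whenever $\mathscr K$ is injective.*

Condition (4.3) excludes the zero estimator. It holds for every estimator of the form (4.2) whose weight $w_1$ is bounded away from zero on the support of $\chi$. Part (b) therefore covers truncated ridge regression, which is proper Bayes given the design, as well as ordinary truncation. We make no claim about the size of these improvements.

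In the model $\lambda_j\asymp j^{-\alpha}$ with $\alpha>2$, Theorems 1 and 2 answer the question of Section 1.1. The Tikhonov estimator is admissible, and the hybrid estimator with $1\le r\le n-2$ is not.

## 5. The Case of Discretely Observed Functions

When curves are recorded at $p$ points, the discretised model of [9] is (1.1) with $\mathcal H=\mathbb R^p$. Here neither linearity nor a spectral form is needed. For a Borel function $V$, let $\delta_V$ be the posterior mean under the design-dependent prior with density proportional to $e^{-V(S,\beta)}$. We assume the following.

* **(A4)** There is $\gamma>0$ such that for every $M$ there are $R_M,C_M>0$ with these properties. For each $S_0\succeq0$ of trace at most $M$, and each $\beta$, the function $V(\cdot,\beta)$ extends holomorphically to the complex symmetric matrices within distance $R_M$ of $S_0$. The extension is bounded by $C_M(1+|\beta|^\gamma)$, and $V(S_0,\beta)\ge|\beta|^\gamma/C_M-C_M$.

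**Theorem 3.** *Let $\mathcal H=\mathbb R^p$, and fix $n,p\ge1$ and $\sigma>0$. Assume (A1), (A2) and (A4), and suppose that $\delta_V$ grows at most polynomially in $(X,y)$. Any estimator whose MSE is at most that of $\delta_V$, for all $\beta$ and all $\mathscr K\succ0$, equals $\delta_V$ almost everywhere. In particular, $\delta_V$ is admissible.*

Quadratic examples are the estimators $\{S+Q(S)\}^{-1}X^\top y$ of polynomial growth, where $Q$ is analytic and positive definite on the closed positive semidefinite cone. One example is ridge regression with parameter $a+b\operatorname{tr}S$, for $a>0$ and $b\ge0$. Another is gradient descent started at zero and run for $k\ge1$ steps of size $\eta=1/(a+\operatorname{tr}S)$. For the latter,
$$Q=(I-\eta S)^k\Big\{\eta\sum_{i<k}(I-\eta S)^i\Big\}^{-1}.$$

Admissible estimators of a Gaussian mean with known variance are generalised Bayes [2, 6]. An unknown design covariance changes this.

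**Proposition 1.** *Assume (A1) and (A2), with $\dim\mathcal H=p\le n$ and $\sigma$ fixed. If the penalty of an analytic filter $g$ is strictly decreasing, then $\delta_g$ is not generalised Bayes for any $\sigma$-finite prior on $\mathbb R^p\times\{\mathscr K\succ0\}$. This applies to gradient flow and to iterated Tikhonov regularisation.*

**Proposition 2.** *Assume (A1) and (A2), with $p=1$ and $n\ge1$. There is a $C^\infty$ filter $g$, equal to $1/(s+1)$ outside $[1,2]$ and satisfying $0<g(s)<1/s$, such that the Tikhonov estimator with $\rho=1$ has strictly smaller MSE than $\delta_g$ for all $\beta$, all $\mathscr K>0$ and all $\sigma>0$.*

## 6. Proofs of Formal Statements

We use two standard Gaussian inequalities.

* If $N$ is an $L$-Lipschitz function of a standard Gaussian vector, then $\mathbb P(N>\mathbb EN+t)\le e^{-t^2/(2L^2)}$ [5, Theorem 5.6].
* If $\Gamma$ has i.i.d. standard Gaussian entries, then $\mathbb E\|B\Gamma B\|_\infty\le2\|B\|_\infty|B|$ for every square matrix $B$ [14, Proposition 10.1].

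### 6.1. Two lemmas

The first lemma inverts Gaussian smoothing while preserving positivity. Its constants do not depend on the dimension.

**Lemma 1.** *For each $R\in(0,1/10]$ there are $\tau\in(0,R^2/100]$ and $A_0$ with the following property. Let $E$ be a finite-dimensional Euclidean space. Put $\|z\|=|\Sigma^{1/2}z|$ on its complexification, where $\Sigma\succ0$ and $\operatorname{tr}\Sigma\le1$. Let $\psi$ be holomorphic on $\{\|z\|<4R\}$, real on $E$, and bounded by $\tau$. Let $A\ge A_0$ and $\xi\sim N(0,I/A)$. Then there is a Borel function $q:E\to[0,e^{\tau A}]$ such that*
$$\big|\mathbb E\,q(x+\xi)-e^{A\psi(x)}\big|\le e^{-3\tau A}\qquad(x\in E,\ \|x\|\le R/2).$$

*Proof.* Diagonalising $\Sigma$ gives
$$\mathbb E\,e^{A\|\xi\|^2/4}\le e^{1/2},\qquad A\,\mathbb E\|\xi\|^2\le1. \tag{6.1}$$
Let $\eta$ be a fixed smooth function of $\|\xi\|/R$ with values in $[0,1]$, equal to one for $\|\xi\|\le R/2$ and to zero for $\|\xi\|\ge R$. With $\xi'$ an independent copy of $\xi$, define
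$$q(\omega)=\mathbf 1\{\|\omega\|\le R\}\,\mathbb E\big[\eta(\xi')e^{A\psi(\omega+i\xi')}\big]. \tag{6.2}$$
This function is real by the symmetry of $\xi'$, and $|q|\le e^{\tau A}$.

*Approximation.* On the event $\|\xi+i\xi'\|\le R/2$, both truncations in $\mathbb Eq(x+\xi)$ equal one. This event and the law of $\xi+i\xi'$ are invariant under multiplication by unit complex numbers. By the mean value property, the event contributes exactly $e^{A\psi(x)}$ times its probability. By (6.1), the total error is at most $2e^{1+\tau A-AR^2/16}$. This is at most $e^{-3\tau A}$ for large $A$.

*Positivity.* Fix a real $\omega$ with $\|\omega\|\le R$. By Cauchy's estimates, the first three derivatives of $\psi$ on $\{\|z\|\le3R\}$ are bounded by $C_R\tau$ as multilinear forms in $\|\cdot\|$. Also $\|\cdot\|\le|\cdot|$. For small $\tau$, the contraction principle therefore gives a real $x_*$ with
$$x_*=-\nabla\psi(\omega+x_*),\qquad |x_*|\le C_R\tau .$$
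Put $\Phi(z)=\psi(\omega+z)+z\cdot z/2$, where the dot product is bilinear, and let
$$I(t)=\Big(\frac A{2\pi}\Big)^{\dim E/2}\int_E\eta(\xi)\,e^{A\Phi(tx_*+i\xi)}\,d\xi,\qquad0\le t\le1 .$$
Then $I(0)=q(\omega)$. On the exponential, $\partial_t$ acts as $-i\,x_*\cdot\nabla_\xi$. Integration by parts moves this derivative onto $\eta$, whose gradient vanishes for $\|\xi\|<R/2$. For small $\tau$, it follows from (6.1) that
$$|I'(t)|\le C_R\,e^{A(\tau+|x_*|^2/2-R^2/16)}\le C_R\,e^{-3\tau A}.$$

At $t=1$ the linear term of $\Phi$ vanishes. Hence $I(1)=e^{A\Phi(x_*)}\mathbb E[\eta(\xi)e^{A\Xi(\xi)}]$, where
$$\Xi(\xi)=\Xi_0(\xi)+O(\|\xi\|^3),\qquad \Xi_0(\xi)=-\tfrac12\psi''(\omega+x_*)[\xi,\xi]\in\mathbb R .$$
For small $\tau$ we have $|\Xi_0|\le\|\xi\|^2/8$, and also $|\Xi|\le\|\xi\|^2/8$ on the support of $\eta$. By (6.1) and Jensen's inequality,
$$\mathbb E[\eta e^{A\Xi}]=\mathbb Ee^{A\Xi_0}+O(A^{-1/2}),\qquad \mathbb Ee^{A\Xi_0}\ge e^{-1/8},$$
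with constants depending only on $R$. Since $\Phi(x_*)\ge-\tau$, we obtain $q(\omega)\ge\frac12e^{-\tau A}-C_Re^{-3\tau A}>0$ for large $A$. ∎

The second lemma shows that little can be gained on an estimator that is nearly Bayes.

**Lemma 2.** *Fix $X$. Let $\pi$ be a prior with finite fourth moment on a finite-dimensional subspace of $\mathcal H$. Let $\delta_\pi$ be its posterior mean, and put $\varsigma=\|\mathrm{Cov}(\beta\mid y)\|_\infty$. Write $\mathbb E_\pi$ for expectation under the joint law of $(\beta,y)$. Suppose that $\mathbb E_\pi\|\delta\|^2<\infty$, and put*
$$\Delta(X,\beta)=\mathbb E\big[\|\delta+\zeta-\beta\|^2-\|\delta-\beta\|^2\mid X,\beta\big].$$
*For any estimator $\zeta$ and any Borel function $h(\beta)\in[0,2]$,*
$$\int\Delta h\,d\pi\ \ge\ \tfrac12\mathbb E_\pi[h\|\zeta\|^2]-32\big\{\mathbb E_\pi\varsigma^2\;\mathbb E_\pi(h-1)^2\big\}^{1/2}-8\,\mathbb E_\pi\|\delta-\delta_\pi\|^2 .$$

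*Proof.* Put $m=\mathbb E_\pi[h\mid y]$, $b=\mathbb E_\pi[(\delta_\pi-\beta)h\mid y]$ and $e=\mathbb E_\pi[(h-1)^2\mid y]\le1$. The left side equals
$$\mathbb E_\pi\big[m\|\zeta\|^2+2\langle\zeta,b+m(\delta-\delta_\pi)\rangle\big]\ \ge\ \mathbb E_\pi\big[\tfrac12m\|\zeta\|^2-4\|b\|^2/m-4m\|\delta-\delta_\pi\|^2\big],$$
with the convention $0/0=0$. In the definition of $b$ we may replace $h$ by $h-1$. The Cauchy–Schwarz inequality, applied in each direction, thus gives both $\|b\|^2\le\varsigma e$ and $\|b\|^2\le2m\varsigma$.

If $m\ge1/2$, use the first bound. If $m<1/2$, then $e\ge1/4$, and we use the second. In both cases $\|b\|^2/m\le8\varsigma e$. Finally, $\mathbb E_\pi e^2\le\mathbb E_\pi(h-1)^2$. ∎

### 6.2. Proof of Theorems 1 and 3

We prove the two theorems together. By rescaling, take $\sigma=1$. Let $\delta$ denote $\delta_g$ or $\delta_V$, and let $\delta'=\delta+\zeta$ be the competitor. In Theorem 3 take $\mathscr K_0=I$. If $\mathscr K_0=0$ in Theorem 1, the choice $\beta=0$ gives the conclusion, so assume $\mathscr K_0\neq0$.

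Write $\mathbb P_0$ and $\mathbb E_0$ for probability and expectation under the design law with covariance $\mathscr K_0$. We work in the closed span of its eigenvectors $\phi_j$ with $\lambda_j>0$. Put
$$\mathscr C=\frac{\mathscr K_0^{1/2}}{\operatorname{tr}\mathscr K_0^{1/2}},\qquad Y_i=\mathscr C^{-1/2}X_i,\qquad T=\sum_iY_i\otimes Y_i .$$
By (A3), the covariance $\mathscr C_1$ of $Y_i$ is trace class. Denote its eigenvalues by $\nu_j$. Note that $\operatorname{tr}\mathscr C=1$ and $S=\mathscr C^{1/2}T\mathscr C^{1/2}$. A subscript $d$ denotes compression to $\mathbb R^d=\operatorname{span}(\phi_1,\dots,\phi_d)$. If $\mathscr K_0$ has finite rank, $d$ is always that rank. Otherwise $d$ will tend to infinity.

Let $\Omega$ be bounded and self-adjoint, with $\mathbb E_0e^{-\langle\Omega,T\rangle}<\infty$. Diagonalising $\mathscr C_1^{1/2}\Omega\mathscr C_1^{1/2}$ shows that the tilted design is again i.i.d. centred Gaussian. Its covariance is
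$$\mathscr K_0^{1/2}\big(I+2\mathscr C_1^{1/2}\Omega\mathscr C_1^{1/2}\big)^{-1}\mathscr K_0^{1/2},$$
which is comparable with $\mathscr K_0$. With $\Delta$ as in Lemma 2, the hypothesis on $\delta'$ therefore gives
$$\mathbb E_0\big[e^{-\langle\Omega,T\rangle}\Delta(X,\beta)\big]\le0\quad\text{for all such }\Omega\text{ and all }\beta. \tag{6.3}$$

Let $F$ be the set of designs for which $\zeta(X,\cdot)$ is not zero Lebesgue-almost everywhere. Outside $F$ we have $\Delta=0$. We assume $\mathbb P_0(F)>0$ and derive a contradiction.

**Step 1: the conditional priors.** We choose a probability measure $w$ on $\mathbb R^d$, a function $U\ge1$ and a potential $v$, and set
$$\pi_X(d\beta)=a_X^{-1}e^{-v(T_d,\beta)}w(d\beta),$$
where $a_X$ is the normalising constant. For each $M$ there will be $R\le1/10$ and $C_*\ge1$, independent of $d$, with the following properties.

* **(P1)** Let $\Theta\in\mathbb S_d$ be positive semidefinite with trace at most $M$. For each $\beta$ there is a norm $\|\cdot\|_\beta$ as in Lemma 1 such that $z\mapsto v(\Theta+z,\beta)$ extends holomorphically to $\{\|z\|_\beta<4R\}$. The extension is real on $\mathbb S_d$ and bounded by $C_*U(\beta)$.
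* **(P2)** If $\operatorname{tr}T\le M$, then $a_X$, $1/a_X$, $\int e^{U/C_*}d\pi_X$ and $\mathbb E_{\pi_X}\varsigma^2$ are at most $C_*$. The marginal density of $y$ under $\pi_X$ is at least $e^{-|y|^2}/C_*$. The quantity $e_d(X)=\mathbb E_{\pi_X}\|\delta-\delta_{\pi_X}\|^2$ is at most $C_*$. It vanishes in the finite-rank case, and otherwise tends to zero as $d\to\infty$.
* **(P3)** For all $X$, under the prior $w$, we have $(\mathbb E_w\varsigma^2)^{1/2}+\mathbb E_w\|\delta-\delta_w\|^2\le C(1+\operatorname{tr}T)^k$, with $C$ and $k$ independent of $d$.

*For Theorem 3*, we have $T=pS$. Take
$$w(d\beta)\propto e^{-|\beta|^\gamma}d\beta,\qquad U=1+|\beta|^\gamma,\qquad v(T,\beta)=V(T/p,\beta)-|\beta|^\gamma,\qquad\|z\|_\beta^2=\frac{|z|^2}{\dim\mathbb S_p}.$$
The extension of $V$ is real on real matrices by the identity theorem. We have $\delta_{\pi_X}=\delta$, and $\varsigma^2$ is at most the posterior mean of $|\beta|^4$. Hence (P1)–(P3) follow from (A4) and the polynomial growth of $\delta_V$.

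*For Theorem 1*, put $\rho=f(0)$ and take
$$w=N(0,I_d/\rho),\qquad U=1+\beta^\top\mathscr C_d\beta,\qquad v(Z,\beta)=\tfrac12\beta^\top\{f(\mathscr C_d^{1/2}Z\mathscr C_d^{1/2})-\rho I\}\beta .$$
Let $u=\mathscr C_d^{1/2}\beta/|\mathscr C_d^{1/2}\beta|$, or any unit vector if $\beta=0$, and define
$$3\|z\|_\beta^2=|\mathscr C_d^{1/2}z\mathscr C_d^{1/2}|^2+|\mathscr C_d^{1/2}zu|^2+|u^\top zu|^2 .$$
A standard Gaussian element of $\mathbb S_d$ has the form $(\Gamma+\Gamma^\top)/2$. By convexity, each of the three terms has mean at most one at this element. The trace condition of Lemma 1 therefore holds.

Write $f(s)=\rho+f'(0)s+s^2f_1(s)$, where $f_1$ is holomorphic near $[0,M]$. With $B=\mathscr C_d^{1/2}(\Theta+z)\mathscr C_d^{1/2}$,
$$2v(\Theta+z,\beta)=f'(0)\,\beta^\top B\beta+(B\beta)^\top f_1(B)(B\beta).$$
If $R$ is small and $\|z\|_\beta<4R$, then $B$ is close in operator norm to a real symmetric matrix with spectrum in $[0,M]$. Cauchy's formula then defines $f_1(B)$ and bounds its operator norm independently of $d$. Both $|\beta^\top B\beta|$ and $|B\beta|^2$ are at most a constant times $\beta^\top\mathscr C_d\beta$. This proves (P1).

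Next, $\pi_X=N(0,f(S_d)^{-1})$ and $a_X=\det\{f(S_d)/\rho\}^{-1/2}$. The matrix $S_d$ has rank at most $n$, and $f$ is bounded above and away from zero on $[0,M]$. Together with $\operatorname{tr}\mathscr C=1$, this gives the bounds in (P2). The posterior mean $\delta_{\pi_X}$ is $\delta_g$ computed from the first $d$ coordinates of the curves. As a linear map of $y$ it converges to $\delta_g$, so $e_d(X)\to0$.

Finally, under $w$ we have $\varsigma\le1/\rho$ and $\mathbb E_w|y|^2\le n+\operatorname{tr}T/\rho$. Also $\|\delta\|+\|\delta_w\|\le C|y|$. This proves (P3).

**Step 2: a point at the edge of $F$.** Choose $M_0\ge1$ with $\mathbb P_0(F,\ \operatorname{tr}T\le M_0)>0$, and let $M=8M_0$. Take $R$ and $C_*$ from Step 1, and $\tau$ from Lemma 1. Put
$$\kappa=\frac{\tau}{6C_*^2},\qquad\Lambda=\frac12+\frac{12}{R^2}.$$
Choose $L\ge4\Lambda M$ so large that $(L/2-1)M\ge2+2M_0^2+3n$.

Let $\Psi(T)=\Lambda|T|^2-L\operatorname{tr}T$, and let $\Psi^*$ be its essential supremum on $F\cap\{\operatorname{tr}T\le M\}$. Restrict $\mathbb P_0$ to the part of this set where $\Psi\ge\Psi^*-\kappa$. Let $T_0$ be a point in the trace-norm support of the resulting law of $T$. Then $T_0\succeq0$, $\operatorname{tr}T_0\le M$, and
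$$-LM_0-1\le\Psi^*-\kappa\le\Psi(T_0)\le-\tfrac34L\operatorname{tr}T_0 .$$
Hence $\operatorname{tr}T_0\le2M_0$. Put
$$x=T-T_0,\qquad\ell(x)=L\operatorname{tr}x-2\Lambda\langle T_0,x\rangle .$$
Since $\Psi(T)-\Psi(T_0)=\Lambda|x|^2-\ell(x)$, we have
$$-\ell(x)\le\kappa-\Lambda|x|^2\quad\text{almost surely on }F\cap\{\operatorname{tr}T\le M\}. \tag{6.4}$$
The bound on $\operatorname{tr}T_0$ and the choice of $L$ give
$$-\ell(x)\le-\tfrac L2\operatorname{tr}T\quad\text{on }\{\operatorname{tr}T>M\}. \tag{6.5}$$
By the choice of $T_0$, the set
$$F_0=F\cap\{\operatorname{tr}T\le M,\ |x|\le R/2,\ \ell(x)\le\kappa\}$$
has positive probability. From now on $A$ is large, and constants depend on neither $A$ nor $d$.

**Step 3: a set of permissible tilts.** Let $D$ be the diagonal matrix with entries $A\nu_j/(1+A\nu_j)$, $j\le d$. By dominated convergence, $\operatorname{tr}D=o(A)$ uniformly in $d$. For $\omega\in\mathbb S_d$, put $\tilde\omega=D^{1/2}\omega D^{1/2}$ and
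$$N(\omega)=4\|\tilde\omega\|_\infty+A^{-1/2}|\tilde\omega|+A^{-1}|\operatorname{tr}\tilde\omega|,\qquad\mathcal B=\{\omega:N(\omega)\le1\}.$$
We have $-\log(1-2t)\le2t+4t^2$ for $|t|\le1/4$. A Gaussian integration therefore gives
$$\mathbb E_0\,e^{-A\operatorname{tr}T/2+A\langle\omega,T_d\rangle}\le\det(I-2\tilde\omega)^{-n/2}\le e^{3nA}\qquad(\omega\in\mathcal B). \tag{6.6}$$

Let $\xi\sim N(0,I/A)$ on $\mathbb S_d$. For large $A$ we have $N(\omega)\le5|\omega|$, and
$$\mathbb EN(\xi)\le8(\operatorname{tr}D/A)^{1/2}+\operatorname{tr}D/A+(\operatorname{tr}D)^{1/2}A^{-3/2}\le1/4 .$$
By Gaussian concentration,
$$\mathbb P(z+\xi\notin\mathcal B)\le e^{-A/200}\le e^{-4\tau A}\qquad(z\in\mathbb S_d,\ |z|\le R/2). \tag{6.7}$$

**Step 4: the mixture.** If $U(\beta)\le\tau A/C_*$, apply Lemma 1 to $\psi(z)=-v(T_{0,d}+z,\beta)/A$, and call the resulting function $q_\beta$. For other $\beta$, put $q_\beta=0$. Formula (6.2) shows that $q_\beta(\omega)$ is jointly measurable. Define
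$$\begin{aligned}W(X,\beta)&=e^{-A\ell(x)}\,\mathbb E_\xi\big[(q_\beta\mathbf 1_{\mathcal B})(\xi)\,e^{A\langle\xi,x_d\rangle}\big]\\&=e^{A\{|x_d|^2/2-\ell(x)\}}\,\mathbb E_\xi\big[(q_\beta\mathbf 1_{\mathcal B})(x_d+\xi)\big].\end{aligned} \tag{6.8}$$
Let $\overline W(X)$ be the same expression with $q_\beta$ replaced by the constant $e^{\tau A}$. Then $0\le W\le\overline W$.

On $F\cap\{\operatorname{tr}T\le M,\ |x|>R/2\}$, inequality (6.4) and the choice of $\Lambda$ give $\overline W\le e^{-A}$. On $\{\operatorname{tr}T>M\}$ we use (6.5), (6.6) and the bound $\mathbb Ee^{-A\langle\xi,T_{0,d}\rangle}\le e^{2AM_0^2}$. For any fixed $k$, these give
$$\mathbb E_0\big[\overline W(1+\operatorname{tr}T)^k;\ \operatorname{tr}T>M\big]\le Ce^{A\{\tau+2M_0^2+3n-(L/2-1)M\}}\le Ce^{-A}. \tag{6.9}$$

The first line of (6.8) expresses $W$ as a positive mixture of the functions $e^{-\langle\Omega,T\rangle}$, with
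$$\Omega=A(LI-2\Lambda T_0-\omega),\qquad\omega\in\mathcal B .$$
Each of these has finite expectation by (6.6), since $LI-2\Lambda T_0\succeq I/2$. Integrating (6.3) yields
$$\mathbb E_0\Big[\mathbf 1_F\int W\Delta\,dw\Big]\le0. \tag{6.10}$$
Fubini's theorem applies. Indeed, the negative part of $\Delta$ is bounded by a polynomial in $|\beta|$ and $\operatorname{tr}T$, the measure $w$ has all moments, and (6.9) holds.

**Step 5: the contradiction.** Let $F_1=F\cap\{\operatorname{tr}T\le M,\ |x|\le R/2\}$. On $F\setminus F_1$, apply Lemma 2 with the prior $w$ and $h=W/\overline W$. By (P3) and the bounds on $\overline W$, this set contributes at least $-Ce^{-A}$ to (6.10).

On $F_1$, write
$$W\,dw=c_A(X)\,a_X\,h\,d\pi_X,\qquad c_A(X)=e^{A\{|x_d|^2/2-\ell(x)\}} .$$
By (6.4), $c_A\le e^{\kappa A}$ on $F_1$. By the definition of $F_0$, $c_A\ge e^{-\kappa A}$ on $F_0$.

If $U(\beta)\le\tau A/C_*$, then $e^{-v(T_d,\beta)}\ge e^{-\tau A}$. Lemma 1 and (6.7) then give $|h-1|\le2e^{-2\tau A}$. For other $\beta$ we have $h=0$. By (P2) and Markov's inequality,
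$$\mathbb E_{\pi_X}(h-1)^2\le Ce^{-6\kappa A}.$$
Put $J(X)=\int(\|\zeta(X,y)\|^2\wedge1)\,e^{-|y|^2}dy$, which is positive on $F$. Using (P2) again,
$$\mathbb E_{\pi_X}[h\|\zeta\|^2]\ge J(X)/C_*-Ce^{-3\kappa A}.$$
Now apply Lemma 2 with the prior $\pi_X$, and insert the result in (6.10). We obtain
$$e^{-\kappa A}\,\mathbb E_0[J;F_0]\le Ce^{-2\kappa A}+Ce^{-A}+Ce^{\kappa A}\,\mathbb E_0[e_d;\ \operatorname{tr}T\le M].$$
For fixed $A$, the last term vanishes in the finite-rank case, and otherwise tends to zero as $d\to\infty$. Since $\kappa<1$, letting $A\to\infty$ then gives $\mathbb E_0[J;F_0]=0$. This contradicts $\mathbb P_0(F_0)>0$.

Thus $\mathbb P_0(F)=0$, so $\delta'=\delta$ almost surely for every $\beta$. Comparable covariances have eigenvalues within constant factors of one another, which gives the last assertions of Theorem 1. ∎

**Proof of Corollary 1.** Fix $(\beta,\mathscr K)$. The law of $(J_mX_1,\dots,J_mX_n,y)$ is absolutely continuous with respect to the model with the finite-rank covariance $J_m\mathscr KJ_m^*$. Indeed, the covariates have the same law in both, and $y$ has a positive conditional density in both. By Theorem 1, $\delta'$ and $\delta_g$ agree almost surely at these discretised data. Let $m\to\infty$, and use the stability of $\delta'$ and the continuity of $\delta_g$. ∎

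### 6.3. Proof of Theorem 2

The next lemma says that no Gaussian design can confine the signal to the leading sample components. Its proof uses integration by parts of Stein–Haff type [13].

**Lemma 3.** *Under (A1), there is a constant $C$, depending only on $n,r,\chi$, such that for all $(\beta,\mathscr K)$*
$$\mathbb E[\chi^8|\theta|^2]\le C\,\mathbb E[\chi^4|P\theta|^2].$$

*Proof.* Condition on $\theta\ne0$, and put $e=\theta/|\theta|$. Given $\theta$, the $X_i$ are independent Gaussian elements with a common covariance, and with means $e_i\mu$ for some $\mu\in\mathcal H$. Take an eigenbasis of this conditional covariance, and denote its eigenvalues by $\lambda_k$. The columns $x_k\in\mathbb R^n$ of the design are then independent $N(\mu_ke,\lambda_kI)$ vectors, and $G=\sum_kx_kx_k^\top$. It suffices to prove
$$\mathbb E\chi^8\le C\,\mathbb E[\chi^4|Pe|^2],$$
uniformly in $e$, $\mu$ and the $\lambda_k$.

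Put $\alpha_k=1/(1+\lambda_k)$ and
$$M=\sum_k\lambda_k\alpha_kx_kx_k^\top,\qquad z=\sum_k\alpha_k\mu_kx_k,\qquad m^2=\sum_k\alpha_k^2\mu_k^2 .$$
Then $0\preceq M\preceq G$, and $|z|\le Cm$ on the support of $\chi$. We use Stein's identity
$$\mathbb E\langle x_k-\mu_ke,H\rangle=\lambda_k\mathbb E\operatorname{div}_{x_k}H .$$
All the sums below converge absolutely, since $\operatorname{tr}G$ is bounded on the support of $\chi$.

Take $H=\chi^j\alpha_k^2\mu_ke$ and sum over $k$. The Cauchy–Schwarz inequality gives
$$m\,\mathbb E\chi^j\le C\,\mathbb E\chi^{j-1}\qquad(j=9,10). \tag{6.11}$$
Next take $H=\alpha_kB(G)x_k$, where $B$ is a smooth, compactly supported matrix function with zero trace. Summation gives
$$\mathbb E\big[\operatorname{tr}\{B(G-M)\}-e^\top Bz\big]=\mathbb E\sum_k\lambda_k\alpha_k\mathcal D_B(x_k), \tag{6.12}$$
where $\mathcal D_B(x)=\sum_au_a^\top\,dB[u_ax^\top+xu_a^\top]\,x$. We use two choices of $B$. In what follows, coordinates of $x$ and $e$ refer to the basis $(u_a)$.

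*First choice.* Let $B=\chi^8B_0$, where $B_0=\sum_ab_au_au_a^\top$ with
$$b_a=0\ \ (a\le r),\qquad b_{r+1}=1,\qquad b_a=-\frac1{n-r-1}\ \ (a>r+1).$$
This is smooth near the support of $\chi$, and $\operatorname{tr}(B_0G)\ge c>0$ there. The formula for derivatives of spectral projections gives
$$\mathcal D_{B_0}(x)=\sum_lx_l^2\sum_{a:\,b_a\ne b_l}\frac{b_a-b_l}{s_a-s_l}.$$
For $l\le r$ the inner sum is negative, because $s_a<s_{r+1}<s_l$ when $a>r+1$. For $l>r$ it is bounded.

By orthogonal invariance, $\nabla\chi$ commutes with $G$. Differentiating $\chi^8$ therefore contributes $16\chi^7x^\top(\nabla\chi)B_0x=O(\chi^7|Px|^2)$. So $\mathcal D_B(x)\le C\chi^7|Px|^2$, and (6.12) yields
$$\mathbb E\chi^8\le C\,\mathbb E[\chi^7\operatorname{tr}PM]+Cm\,\mathbb E[\chi^8|Pe|]. \tag{6.13}$$

*Second choice.* Let $B=\chi^7(I-P)ee^\top P$, which has zero trace. Up to terms of order $\chi^6|Pe||x|^2$, the quantity $\mathcal D_B(x)$ equals
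$$\chi^7\sum_{l\le r<j}\frac{e_l^2x_j^2}{s_j-s_l}\ \le\ -c\chi^7(1-|Pe|^2)|Px|^2 .$$
The integrand on the left of (6.12) is $O\{(1+m)\chi^7|Pe|\}$. Hence
$$\mathbb E[\chi^7\operatorname{tr}PM]\le C\,\mathbb E[(\chi^6+m\chi^7)|Pe|]. \tag{6.14}$$

Combining (6.13) and (6.14) with the Cauchy–Schwarz inequality gives
$$\mathbb E\chi^8\le C\,\{\mathbb E[\chi^4|Pe|^2]\}^{1/2}\,\{\mathbb E\chi^8+m^2\mathbb E\chi^{10}\}^{1/2}.$$
By (6.11), $m^2\mathbb E\chi^{10}\le C\,\mathbb E\chi^8$. This completes the proof. ∎

**Proof of part (a).** The hybrid estimator has finite MSE. To see this, bound the smallest unshrunk eigenvalue from below by a constant times the least eigenvalue of a Wishart matrix of dimension at most $r$ with $n\ge r+2$ degrees of freedom. The inverse of such a matrix has finite mean.

Put $\theta_j=\langle\theta,u_j\rangle$. Up to a term that does not involve the weights, the conditional MSE of (4.2) is
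$$\sum_{j:s_j>0}s_j^{-1}\{(1-w_j)^2\theta_j^2+\sigma^2w_j^2\}.$$
The modification replaces $w_j$ by $1-a\chi^4$ for $j\le r$, and by $w_j+b\chi^4s_j$ for $j>r$. On the support of $\chi$, the eigenvalues $s_1,\dots,s_r$ are bounded above and away from zero. There we also have $1-w_j\ge c>0$ for $j>r$. For small $a$ and $b$, the conditional MSE therefore changes by at most
$$Ca^2\chi^8|\theta|^2-ca\sigma^2\chi^4-cb\chi^4|P\theta|^2+3nb\sigma^2\chi^4 .$$
Take $a=(3n+1)b/c$, and then take $b$ small. By Lemma 3, the expected change is at most $-b\sigma^2\mathbb E\chi^4$. If $\mathscr K$ is injective, the design has full support, and so $\mathbb E\chi^4>0$.

**Proof of part (b).** The two modifications act on orthogonal subspaces. For $t=a\chi^8\le1/2$,
$$\|(1-t)\delta-\beta\|^2-\|\delta-\beta\|^2\le-\tfrac t2\|\delta\|^2+t\|\hat\Pi\beta\|^2 ,$$
and $\|\hat\Pi\beta\|^2\le C|\theta|^2$ on the support of $\chi$. For small $b$, adding $b\chi^4X^*Py$ changes the conditional MSE by at most
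$$-b\chi^4|P\theta|^2+Cb^2\sigma^2\chi^8 .$$
Take $a$ to be a small fixed multiple of $b$, and apply Lemma 3. The total change is at most
$$-cb\,\mathbb E\big[\chi^8(\|\delta\|^2+|\theta|^2)\big]+Cb^2\sigma^2\mathbb E\chi^8\ \le\ -b(cc_0-Cb)\,\sigma^2\,\mathbb E\chi^8 ,$$
where the last step uses (4.3). Taking $b$ small proves the claim. ∎

## 7. Appendix

**Proof of Proposition 1.** Take $\sigma=1$. Suppose that $\delta_g$ is almost everywhere the formal posterior mean under a prior $\Pi$, with finite and positive marginal density. Define a measure on $\beta$ by integrating out $\mathscr K$:
$$\nu_S(d\beta)=\int(\det\mathscr K)^{-n/2}e^{-\operatorname{tr}(\mathscr K^{-1}S)/2}\,\Pi(d\beta,d\mathscr K).$$
For almost every $X$, the vector $b=X^\top y$ ranges over $\mathbb R^p$. The Laplace transform of $e^{-\beta^\top S\beta/2}\nu_S(d\beta)$ is then finite for almost every $b$, and hence for all $b$ by convexity. Its logarithmic gradient is $g(S)b$. By uniqueness of Laplace transforms,
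$$\nu_S(d\beta)=c(S)\,e^{-\beta^\top f(S)\beta/2}\,d\beta,\qquad 0<c(S)<\infty .$$
Choose $X$ and $t>1$ such that this holds for both $X$ and $tX$. By definition, $\nu_{t^2S}\le\nu_S$. Letting $|\beta|\to\infty$ gives $f(t^2S)\succeq f(S)$. This is impossible when $f$ is strictly decreasing. ∎

**Proof of Proposition 2.** Write $sg(s)=s/(s+1)+h(s)$, with $h$ supported in $[1,2]$. Given $S=s$, the MSE of $\delta_g$ exceeds that of the Tikhonov estimator by
$$h^2(\beta^2+\sigma^2/s)+2h(\sigma^2-\beta^2)/(s+1).$$
The density of $S$ is proportional to $s^{n/2-1}e^{-\omega s}$ for some $\omega>0$. Put $k(s)=h(s)s^{n/2-1}/(s+1)$. It suffices, for each $\varepsilon>0$, to find a nonzero smooth $k$ supported in $[1,2]$ with $|k|\le\varepsilon$ and
$$\Big|\int ke^{-\omega s}ds\Big|\le\varepsilon\int k^2e^{-\omega s}ds\quad\text{for all }\omega>0. \tag{7.1}$$

Fix a nonzero $\psi\in C_c^\infty(0,1)$ with $0\le\psi\le1$. With $N=m^3$ and $\eta=2^{-m}/(N+1)$, define
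$$k_m(s)=2^{-m^2-N}\sum_{i=0}^N(-1)^i\binom Ni\,\psi\Big(\frac{s-1-2^{-m}}\eta-i\Big),\qquad k=\sum_{m\ge m_0}k_m .$$
The function $k_m$ is supported in $(1+2^{-m},1+2^{1-m})$. Each of its derivatives tends uniformly to zero as $m\to\infty$, so $k$ is smooth.

The Laplace transform of the alternating sum contains the factor $(1-e^{-\omega\eta})^N$, which is at most one. Also $\sum_i\binom Ni^24^{-N}\ge1/(N+1)$. For large $m$, these facts give
$$\Big|\int k_me^{-\omega s}ds\Big|\le2^{-m^3}e^{-\omega(1+2^{-m})},\qquad\int k_{m+1}^2e^{-\omega s}ds\ge2^{-4m^2}e^{-\omega(1+2^{-m})}.$$
Summing over $m\ge m_0$ proves (7.1) when $m_0$ is large. ∎
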